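\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\adj}{adj}

\title{A short proof of the recovery rate for truncated VARMA estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector autoregressive moving-average (VARMA) models are hard to analyse in finite samples, because their losses are non-convex and their parameters need not be identified. Paulin and Elvira (2026) showed that a regularized least-squares estimator and a covariance-marginalized maximum-a-posteriori estimator nevertheless recover the infinite-autoregressive coefficients at a near-parametric rate. Their proof uses a covering of the parameter set, self-normalized martingales, and a separate localization of the log-determinant loss. We give a short, self-contained proof that needs none of these. The difference of two VARMA filters is a rational function of bounded degree, so its coefficients decay geometrically relative to its own norm. This reduces the theorem, for both losses at once, to a tail bound for a single weighted sum of sample-autocovariance errors. The argument also removes the factor $\log T$ from the rate, where $T$ is the series length, and it needs no minimum sample size or truncation lag.
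\end{abstract}

\noindent\textbf{Keywords:} VARMA, finite-sample bounds, non-identifiability, rational functions, sample autocovariances

\section{Introduction}

Vector autoregressive moving-average (VARMA) processes describe the joint dynamics of several time series with few parameters \citep{hannan1988,lutkepohl2005}. Different parameter values can describe the same process, in particular when the fitted orders exceed the true ones. The natural object to estimate is therefore the sequence $\Pi_1,\Pi_2,\ldots$ of coefficients in the infinite-order autoregressive (infinite-VAR) form, which the process determines uniquely.

\citet{paulin2026} proposed two estimators that cut this form off at a lag $m$: a regularized least-squares (RLS) estimator and a covariance-marginalized maximum-a-posteriori (JMAP) estimator. Their main theorem states that, from $T$ observations, both recover the whole sequence with squared error of order $T^{-1}\log T+\rho^{2m}$ for some $\rho<1$. It assumes no identifiability, and it allows inexact optimization and data-dependent penalties. Their proof is, to our knowledge, the only one available. Much of it is spent making several random quantities small uniformly over the parameter set.

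In this paper, we obtain that uniformity from algebra. Let $\eps$ be the $\ell_2$ distance between a candidate sequence $(\Pi_j)$ and the true sequence $(\Pi^0_j)$. Clearing denominators and applying Parseval's identity on two circles gives
\begin{equation}\label{eq:key}
\|\Pi_j-\Pi^0_j\|_F\le C\rho^j\eps\qquad\text{for all }j\ge1 .
\end{equation}
The residual scatter matrix is linear in the sample autocovariances. By \eqref{eq:key}, the error in comparing a candidate with the truth is thus at most $C\xi\eps$, where $\xi$ is a geometrically weighted sum of autocovariance errors that does not depend on the candidate. The population loss grows like $\eps^2$, so an approximate minimizer has $\eps\le C\xi$, up to the penalty and the optimization error. It only remains to bound the scalar $\xi$. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering\small
\caption{Ingredients and conclusions of the two proofs. Here $\delta$ is the failure probability, $n_{\mathrm{par}}$ is the number of parameters, and $\Lambda_\delta=n_{\mathrm{par}}\log T+\log(1/\delta)$. Both results assume $m\le T/2$.}
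\label{tab:compare}
\begin{tabular}{@{}p{0.21\linewidth}p{0.40\linewidth}p{0.32\linewidth}@{}}
\toprule
 & \citet{paulin2026} & This paper\\
\midrule
Uniformity & $T^{-4}$-net, Lipschitz bounds, transfer of six functionals off the net & inequality \eqref{eq:key}\\
Probability & five events; Gaussian quadratic forms and self-normalized martingales & one event; one Chernoff bound\\
Truncation & tail process and its cross terms & a geometric series inside $\xi$\\
JMAP loss & separate localization argument & $\log x\le x-1$\\
\midrule
Side conditions & $T\ge T_0$, $m\ge m_1$, $\Lambda_\delta\le cT$ & none\\
Leading term & $\Lambda_\delta/T$ & $\log(1/\delta)/T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
(i) A proof of the recovery theorem at full strength, from three elementary lemmas, with one argument for both losses.
(ii) A sharper conclusion: the logarithmic factors and the side conditions disappear from the theorem and from its corollaries on the summed operator norm and on seasonal models.

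Section~\ref{sec:background} defines the model and the losses and reviews earlier analyses. Section~\ref{sec:guarantees} states the results. Appendix~\ref{app:par} checks a classical property of the parametrization, so that no lemma of \citet{paulin2026} has to be assumed. Appendix~\ref{app:main} contains the new proof.

\section{Background}\label{sec:background}

\subsection{VARMA models}\label{sec:varma}

A $d$-dimensional VARMA$(p,q)$ process is a centred stationary solution of
\begin{equation}\label{eq:varma}
z_t-\sum_{j=1}^p\Phi_jz_{t-j}=a_t-\sum_{j=1}^q\Theta_ja_{t-j},\qquad t\in\mathbb{Z},
\end{equation}
where the innovations $a_t$ are i.i.d.\ with mean zero and covariance $\Sigma$. Its lag polynomials are $\Phi(\zeta)=I-\sum_j\Phi_j\zeta^j$ and $\Theta(\zeta)=I-\sum_j\Theta_j\zeta^j$. We call a lag polynomial \emph{stable} if its determinant has no zero in the disk $|\zeta|\le1$. When both are stable, the functions
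\[
A(\zeta):=\Theta(\zeta)^{-1}\Phi(\zeta)=\sum_{j\ge0}A_j\zeta^j,
\qquad
H(\zeta):=A(\zeta)^{-1}=\sum_{j\ge0}H_j\zeta^j
\]
are analytic on a larger disk. Their coefficients therefore decay geometrically, and
\begin{equation}\label{eq:causal}
a_t=\sum_{j\ge0}A_jz_{t-j},\qquad z_t=\sum_{j\ge0}H_ja_{t-j}
\end{equation}
\citep[Section~11.3]{brockwell1991}. Here $A_0=I$, and the infinite-VAR coefficients are $\Pi_j=-A_j$ for $j\ge1$.

\paragraph{Partial-autocorrelation coordinates.}
\citet{paulin2026} write each of the two lag polynomials as a function of unconstrained matrices, through a partial-autocorrelation (PAR) map of the kind developed by \citet{ansley1986} and \citet{heaps2023}. Appendix~\ref{app:par} recalls the definition. We collect the coordinates in $\vartheta\in\R^{n_{\mathrm{par}}}$, $n_{\mathrm{par}}=(p+q)d^2$, and write $\Phi(\zeta;\vartheta)$, $\Theta(\zeta;\vartheta)$, $A_j(\vartheta)$ and so on. We need only the following property of the map.

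\begin{proposition}[Continuity and stability]\label{prop:par}
The polynomials $\Phi(\cdot\,;\vartheta)$ and $\Theta(\cdot\,;\vartheta)$ are stable for every $\vartheta$, and their coefficients are continuous in $\vartheta$.
\end{proposition}

Estimation takes place on a ball $K_B:=\{\vartheta:\|\vartheta\|_2\le B\}$. Let $\bar\rho$ be the maximum over $K_B$ of the spectral radius of the block companion matrix of $\Theta(\cdot\,;\vartheta)$. The nonzero eigenvalues of that matrix are the reciprocals of the zeros of $\det\Theta(\cdot\,;\vartheta)$. Proposition~\ref{prop:par} and compactness give $\bar\rho<1$, and for every $\rho\in(\bar\rho,1)$,
\begin{equation}\label{eq:zerofree}
\det\Theta(\zeta;\vartheta)\ne0\qquad\text{whenever }|\zeta|\le1/\rho\text{ and }\vartheta\in K_B .
\end{equation}

\subsection{The RLS and JMAP losses}

Given observations $z_1,\ldots,z_T$ and a truncation lag $m$, let $N:=T-m$. The residual scatter matrix is
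\[
R(\vartheta):=\sum_{t=m+1}^Tr_t(\vartheta)r_t(\vartheta)^\top,
\qquad
r_t(\vartheta):=\sum_{j=0}^mA_j(\vartheta)z_{t-j},
\]
and the two losses are
\begin{align}
\mathcal{L}^{\mathrm{RLS}}(\vartheta)&:=\tfrac12\tr R(\vartheta)+\pen(\vartheta),\label{eq:rls}\\
\mathcal{L}^{\mathrm{JMAP}}(\vartheta)&:=\tfrac{\nu_0+N}{2}\log\det\bigl(\Psi_0+R(\vartheta)\bigr)+\pen(\vartheta).\label{eq:jmap}
\end{align}
Here $\Psi_0\succ0$ and $\nu_0>d-1$ are the fixed parameters of an inverse-Wishart prior on $\Sigma$. The ridge penalty $\pen(\vartheta)=\sum_k\|\vartheta_{(k)}\|_2^2/(2\sigma_k^2)$ splits the coordinates into groups $\vartheta_{(k)}$, each with its own variance $\sigma_k^2$.

\subsection{Existing analyses}

Consistency of estimated VARMA transfer functions is classical \citep{dunsmuir1976,hannan1988}. For scalar models with overfitted orders, \citet{hannan1980} studied order estimation, and \citet{dacunha1999} derived the limit law of the likelihood ratio. Their locally conic parametrization normalizes a departure from the truth by its size, as \eqref{eq:key} does, and their result already suggests that no factor $\log T$ is needed. These results are asymptotic. In finite samples, \citet{stamouli2024} obtain a prediction error of order $1/T$ for scalar ARMA models, with a leading term proportional to the number of parameters, but under an identifiability condition. \citet{zheng2022} treats high dimensions by passing to a sparse, identifiable infinite-VAR model.

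The tools we use are known. Inequality \eqref{eq:key} is an elementary estimate of Bernstein--Walsh type \citep{walsh1935}; related bounds for rational functions appear in \citet[Lemma~3.1]{baranov2010} and \citet[Section~3.1]{kalmykov2016}. Controlling a prediction-error criterion uniformly through sample correlations and the geometric decay of the filters is the approach of \citet{campi2002}. On its own, that approach gives a squared error of order $T^{-1/2}$, and combining it with \eqref{eq:key} is what gives $T^{-1}$. From \citet{paulin2026} we keep the expression of $R$ through sample autocovariances, which they use for computation. We also keep three standard steps: compactness, the spectral lower bound on the excess prediction variance, and the comparison of the loss with its value at the truth.

\section{Statistical guarantees}\label{sec:guarantees}

Our hypotheses are those of the recovery theorem of \citet{paulin2026}.

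\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item[(i)] The data come from a stationary process \eqref{eq:varma} with stable lag polynomials $\Phi^0,\Theta^0$ and i.i.d.\ $N(0,\Sigma)$ innovations, where $\Sigma\succ0$.
\item[(ii)] The fitted orders $p,q$ are at least the true ones, and $K_B$ contains a point $\vartheta^0$ with $\Phi(\cdot\,;\vartheta^0)=\Phi^0$ and $\Theta(\cdot\,;\vartheta^0)=\Theta^0$.
\item[(iii)] The variances $\sigma_k^2$ may depend on the data, but all are at least a fixed $\sigma^2_{\min}>0$. With $\mathcal{L}$ equal to \eqref{eq:rls} or \eqref{eq:jmap}, the estimator $\hat\vartheta\in K_B$ satisfies $\mathcal{L}(\hat\vartheta)\le\inf_{K_B}\mathcal{L}+\eta$ for a possibly random $\eta\ge0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Parametric rate for the infinite-VAR coefficients]\label{thm:main}
Let Assumption~\ref{ass:main} hold, fix $\rho\in(\bar\rho,1)$, and put $\Pi_j^0:=\Pi_j(\vartheta^0)$. There is a constant $C$, depending only on $(\Phi^0,\Theta^0,\Sigma)$, $(p,q,d)$, $B$, $\Psi_0$, $\sigma^2_{\min}$ and $\rho$, with the following property. For all integers $T,m$ with $1\le m\le T/2$ and all $\delta\in(0,1/2)$, with probability at least $1-\delta$,
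\begin{equation}\label{eq:rate}
\sum_{j=1}^\infty\bigl\|\Pi_j(\hat\vartheta)-\Pi_j^0\bigr\|_F^2
\;\le\;C\Bigl(\frac{\log(1/\delta)}{T}+\rho^{2m}+\frac{\eta}{T}\Bigr).
\end{equation}
\end{theorem}

The theorem of \citet{paulin2026} asserts \eqref{eq:rate} for some $\rho=\rho_\ast<1$, with $\Lambda_\delta=n_{\mathrm{par}}\log T+\log(1/\delta)$ in place of $\log(1/\delta)$, provided that $T\ge T_0$, $m\ge m_1$ and $\Lambda_\delta\le cT$ for suitable constants. Since $\log(1/\delta)\le\Lambda_\delta$, it follows from Theorem~\ref{thm:main} with $\rho_\ast=(1+\bar\rho)/2$, $T_0=2$, $m_1=1$ and any $c>0$. The particular $\rho_\ast$ chosen in their proof lies in $(\bar\rho,1)$, so it is covered as well.

\begin{corollary}[Summed operator norm]\label{cor:op}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] If $m\to\infty$ and $\eta/T\to0$ in probability, then $\sum_j\|\Pi_j(\hat\vartheta)-\Pi^0_j\|_{\op}\to0$ in probability.
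\item[(ii)] If $m\ge\log T/(2\log(1/\rho))$, then with probability at least $1-\delta$,
\[
\sum_{j\ge1}\bigl\|\Pi_j(\hat\vartheta)-\Pi^0_j\bigr\|_{\op}\le C\sqrt{\frac{\log(1/\delta)+\eta}{T}} .
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. For exact minimizers and fixed $\delta$, part (ii) improves the rate $T^{-1/2}\log T$ of \citet{paulin2026} to $T^{-1/2}$, which is the order of their two-point lower bound.

\begin{remark}[Constants]
As in the original theorem, the orders, the dimension and the radius are fixed. The constant in \eqref{eq:key} involves the ratio of the largest to the smallest modulus of a determinant on a disk, and this ratio can grow quickly with $d$, $q$ and $B$. We claim no improvement in the dependence on these quantities.
\end{remark}

The multiplicative seasonal model of period $s$ has lag polynomials $\Phi^{(s)}(\zeta^s)\Phi(\zeta)$ and $\Theta^{(s)}(\zeta^s)\Theta(\zeta)$. Each of the four factors has its own PAR coordinates, and $\vartheta$ now collects all of them.

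\begin{corollary}[Seasonal models]\label{cor:seasonal}
Let Assumption~\ref{ass:main} hold for the seasonal model, with $\vartheta^0\in K_B$ representing the four true factors. Let $\tilde\rho<1$ exceed the companion spectral radii of both moving-average factors on $K_B$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:op} hold with $\rho=\tilde\rho^{\,1/s}$, and with constants that also depend on $s$ and the seasonal orders.
\end{corollary}

\section*{Conclusion}

The error of the RLS and JMAP estimators is bounded, for every realization of the data, in terms of one weighted sum of autocovariance errors. The reason is that differences of VARMA filters are rational functions of bounded degree, whether or not the parameters are identified. This gives a short proof of the recovery theorem and improves its rate to the parametric one. The dependence of the constants on the dimension, and on the distance to the stability boundary, remains to be understood.

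\appendix

\section{Proof of Proposition~\ref{prop:par}}\label{app:par}

This is the classical lattice argument \citep{whittle1963,morf1978}, in the normalization of \citet{paulin2026}. We include it only for completeness.

\paragraph{The map.}
Let $\chol(X)$ be the lower Cholesky factor of $X\succ0$. Given $M_1,\ldots,M_r\in\R^{d\times d}$, put $L_k:=\chol(I+M_k^\top M_k)$ and $P_k:=M_kL_k^{-\top}$. Then $P_k^\top P_k=I-L_k^{-1}L_k^{-\top}$, so $\|P_k\|_{\op}<1$. Define $F_k:=\chol(I-P_kP_k^\top)$, $G_k:=\chol(I-P_k^\top P_k)$, and
\[
L^f_r:=I,\qquad L^f_{k-1}:=L^f_kF_k^{-1},\qquad L^b_0:=L^f_0,\qquad L^b_k:=L^b_{k-1}G_k .
\]
Starting from $U_0=\widetilde U_0=I$, define matrix polynomials in $\zeta$ by
\[
U_k=U_{k-1}-\zeta L^f_{k-1}P_k(L^b_{k-1})^{-1}\widetilde U_{k-1},
\qquad
\widetilde U_k=\zeta\widetilde U_{k-1}-L^b_{k-1}P_k^\top(L^f_{k-1})^{-1}U_{k-1}.
\]
The PAR map returns the lag polynomial $U_r$. It is applied with $r=p$ to give $\Phi$ and with $r=q$ to give $\Theta$. Every step is continuous in $M_1,\ldots,M_r$.

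\paragraph{Stability.}
Fix $|\zeta|\le1$ and a nonzero $y\in\mathbb{C}^d$. The vectors $u_k:=(L^f_k)^{-1}U_k(\zeta)y$ and $\tilde u_k:=(L^b_k)^{-1}\widetilde U_k(\zeta)y$ satisfy $u_0=\tilde u_0\ne0$ and
\[
u_k=F_k^{-1}(u_{k-1}-\zeta P_k\tilde u_{k-1}),\qquad
\tilde u_k=G_k^{-1}(\zeta\tilde u_{k-1}-P_k^\top u_{k-1}).
\]
Expanding the squared norms and using $(I-PP^\top)^{-1}P=P(I-P^\top P)^{-1}$ gives
\[
\|u_k\|^2-\|\tilde u_k\|^2=\|u_{k-1}\|^2-|\zeta|^2\|\tilde u_{k-1}\|^2 .
\]
By induction, $\|\tilde u_k\|\le\|u_k\|$ for all $k$. If $u_{k-1}\ne0$, it follows that $\|\zeta P_k\tilde u_{k-1}\|<\|u_{k-1}\|$, so $u_k\ne0$. Hence $U_r(\zeta)y=u_r\ne0$, and $U_r(\zeta)$ is invertible. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The letters $c$ and $C$ stand for positive constants that may change from one use to the next. They depend only on the quantities listed in the theorem, and never on $T$, $m$, $\delta$, $\vartheta$ or the data. A superscript $0$ means evaluation at $\vartheta^0$. For $\vartheta\in K_B$ put
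\[
\Delta(\zeta):=A(\zeta;\vartheta)-A^0(\zeta)=\sum_{j\ge1}\Delta_j\zeta^j,
\qquad
\eps(\vartheta)^2:=\sum_{j\ge1}\|\Delta_j\|_F^2 .
\]
The series has no constant term because $A_0(\vartheta)=I$. The left side of \eqref{eq:rate} is $\eps(\hat\vartheta)^2$.

\subsection{Preliminaries}

For a matrix function $F=\sum_jF_j\zeta^j$ that is analytic on a neighbourhood of $|\zeta|\le r$, Parseval's identity reads
\begin{equation}\label{eq:parseval}
\|F\|_{(r)}^2:=\frac1{2\pi}\int_{-\pi}^{\pi}\|F(re^{\mathrm{i}\omega})\|_F^2\,d\omega=\sum_{j\ge0}r^{2j}\|F_j\|_F^2 .
\end{equation}

\begin{lemma}[Relative geometric decay]\label{lem:decay}
For all $\vartheta\in K_B$ and $j\ge0$,
\[
\|A_j(\vartheta)\|_F\le C\rho^j,\qquad \eps(\vartheta)\le C,\qquad \|\Delta_j\|_F\le C\rho^j\eps(\vartheta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:zerofree}, $A(\zeta;\vartheta)$ is analytic in $\zeta$ and jointly continuous on the compact set $D:=\{|\zeta|\le1/\rho\}\times K_B$. It is therefore bounded there, and \eqref{eq:parseval} with $r=1/\rho$ gives the first bound. The second follows by summing over $j$.

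For the third, let $g:=\det\Theta(\zeta;\vartheta)\det\Theta^0(\zeta)$. This function is continuous and has no zero on $D$, so $c\le|g|\le C$ on $D$. By Cramer's rule,
\[
g\Delta=(\det\Theta^0)\,\adj(\Theta)\,\Phi-(\det\Theta)\,\adj(\Theta^0)\,\Phi^0
\]
is a matrix polynomial of degree at most $n:=p+2dq$. For such a polynomial, \eqref{eq:parseval} gives $\|g\Delta\|_{(1/\rho)}\le\rho^{-n}\|g\Delta\|_{(1)}$. Hence
\[
\rho^{-j}\|\Delta_j\|_F\le\|\Delta\|_{(1/\rho)}\le C\|g\Delta\|_{(1/\rho)}\le C\|g\Delta\|_{(1)}\le C\|\Delta\|_{(1)}=C\eps(\vartheta).\qedhere
\]
\end{proof}

\subsection{Decomposition and one high-probability event}

For $i,j\ge0$ define
\[
\Gamma_{ij}:=\E\,z_{t-i}z_{t-j}^\top,
\qquad
\widehat\Gamma_{ij}:=
\begin{cases}
\dfrac1N\displaystyle\sum_{t=m+1}^Tz_{t-i}z_{t-j}^\top,& i,j\le m,\\[2ex]
0,&\text{otherwise.}
\end{cases}
\]
Truncation thus amounts to estimating the remaining $\Gamma_{ij}$ by zero. The only random quantity we need to control is
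\[
\xi:=\sum_{i,j\ge0}\rho^{i+j}\,\bigl\|\widehat\Gamma_{ij}-\Gamma_{ij}\bigr\|_F .
\]

\begin{lemma}[Decomposition of the scatter matrix]\label{lem:decomp}
For all $\vartheta\in K_B$ we have $R(\vartheta)/N=\Sigma+V(\vartheta)+E(\vartheta)$, with symmetric matrices $V$ and $E$ such that
\begin{enumerate}
\item[(a)] $V(\vartheta)\succeq0$, $V(\vartheta^0)=0$, and $c\,\eps(\vartheta)^2\le\tr V(\vartheta)\le C$;
\item[(b)] $\|E(\vartheta)\|_F\le C\xi$ and $\|E(\vartheta)-E(\vartheta^0)\|_F\le C\xi\,\eps(\vartheta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_j=A_j(\vartheta)$. By definition, $R(\vartheta)/N=\sum_{i,j\ge0}A_i\widehat\Gamma_{ij}A_j^\top$. Put
\[
E(\vartheta):=\sum_{i,j\ge0}A_i\bigl(\widehat\Gamma_{ij}-\Gamma_{ij}\bigr)A_j^\top,
\]
which converges absolutely by Lemma~\ref{lem:decay}. The remainder $\sum_{i,j}A_i\Gamma_{ij}A_j^\top$ is the covariance matrix of
\[
\sum_{j\ge0}A_jz_{t-j}=a_t+v_t,\qquad v_t:=\sum_{j\ge1}\Delta_jz_{t-j},
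\]
where we used \eqref{eq:causal}. The vector $v_t$ depends only on innovations before time $t$. This covariance is therefore $\Sigma+V(\vartheta)$, with $V(\vartheta):=\E\,v_tv_t^\top$.

(a) The first two claims are immediate. By \eqref{eq:causal}, $v_t$ is the output of the filter $\Delta(\zeta)H^0(\zeta)$ applied to the innovations, so $\tr V(\vartheta)=\|\Delta H^0\Sigma^{1/2}\|_{(1)}^2$ by \eqref{eq:parseval}. On the unit circle $H^0(\zeta)\Sigma^{1/2}$ is continuous and invertible, so its singular values lie in $[c,C]$. Thus $c\,\eps(\vartheta)^2\le\tr V(\vartheta)\le C\eps(\vartheta)^2\le C$.

(b) Both bounds follow term by term from Lemma~\ref{lem:decay}. For the second, take $X=\widehat\Gamma_{ij}-\Gamma_{ij}$ in
\[
\bigl\|A_iXA_j^\top-A_i^0X(A_j^0)^\top\bigr\|_F=\bigl\|\Delta_iXA_j^\top+A^0_iX\Delta_j^\top\bigr\|_F\le C\rho^{i+j}\|X\|_F\,\eps(\vartheta).\qedhere
\]
\end{proof}

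The next lemma combines convexity with the usual Chernoff bound for Gaussian quadratic forms (cf.\ \citealp{laurent2000}).

\begin{lemma}[Tail bound for $\xi$]\label{lem:tail}
For $0<x\le T$, with probability at least $1-2e^{-x}$ we have $\xi\le C\bigl(\sqrt{x/T}+\rho^m\bigr)$.
\end{lemma}

\begin{proof}
Let $\kappa:=\sum_{h\in\mathbb{Z}}\sum_{k,l=1}^d|\E\,z_{t,k}z_{t-h,l}|$, which is finite by \eqref{eq:causal}. Since $\|\Gamma_{ij}\|_F\le\kappa$, the terms of $\xi$ with $\max(i,j)>m$ sum to at most $C\rho^m$. In the other terms, bound the Frobenius norm by the sum of the absolute entries. This gives
\[
\xi\le C\rho^m+\frac{d^2}{(1-\rho)^2}\,Y,\qquad Y:=\sum_\alpha w_\alpha|Y_\alpha| .
\]
Here $\alpha=(i,j,k,l)$ ranges over $0\le i,j\le m$ and $1\le k,l\le d$, we set $Y_\alpha:=(\widehat\Gamma_{ij}-\Gamma_{ij})_{kl}$, and the weights $w_\alpha\propto\rho^{i+j}$ sum to one.

Stack the sample into a Gaussian vector $Z\in\R^{dT}$. Its covariance matrix $\Omega$ has absolute row sums at most $\kappa$, so $\|\Omega\|_{\op}\le\kappa$. For fixed $\alpha$, write $\sum_{t=m+1}^Tz_{t-i,k}z_{t-j,l}=Z^\top QZ$ with $Q$ symmetric. By Cauchy--Schwarz this form is at most $\|Z\|^2$ in absolute value, so $\|Q\|_{\op}\le1$. Diagonalizing $\Omega^{1/2}Q\,\Omega^{1/2}/N$ shows that the centred variable $Y_\alpha$ has the law of
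\[
\sum_{r=1}^{dT}\mu_r(\gamma_r^2-1),\qquad \gamma_r\text{ i.i.d.\ }N(0,1),\qquad|\mu_r|\le\frac{\kappa}{N}\le\frac{2\kappa}{T}.
\]
For $|u|\le1/4$ we have $\E\,e^{u(\gamma_r^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$. Take $\lambda:=\sqrt{xT}/(8\kappa)$, so that $|\lambda\mu_r|\le\frac14\sqrt{x/T}\le\frac14$. Then $\E\,e^{\pm\lambda Y_\alpha}\le e^{dx/8}$, and by convexity
\[
\E\,e^{\lambda Y}\le\sum_\alpha w_\alpha\,\E\,e^{\lambda|Y_\alpha|}\le2e^{dx/8}.
\]
By Markov's inequality, with probability at least $1-2e^{-x}$ we have $\lambda Y\le(1+d/8)x$, that is, $Y\le(8+d)\kappa\sqrt{x/T}$.
\end{proof}

\subsection{Proof for the RLS and JMAP estimators}

Write $\eps:=\eps(\hat\vartheta)$. We first show that, for every realization of the data and for either loss,
\begin{equation}\label{eq:pathwise}
\eps^2\le C\Bigl(\xi^2+\frac{1+\eta}{N}\Bigr).
\end{equation}
By Lemma~\ref{lem:decomp}(b), there is a constant $\xi_0>0$ such that $\|E(\hat\vartheta)\|_F\le\lambda_{\min}(\Sigma)/2$ whenever $\xi\le\xi_0$. If $\xi>\xi_0$, then \eqref{eq:pathwise} holds because $\eps\le C$. So assume $\xi\le\xi_0$, and put
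\[
S:=\frac{\Psi_0+R(\hat\vartheta)}{N},\qquad S^0:=\frac{\Psi_0+R(\vartheta^0)}{N},\qquad
W:=\begin{cases}I&\text{for RLS},\\ S^{-1}&\text{for JMAP},\end{cases}
\]
with $\Psi_0:=0$ in the RLS case. Lemma~\ref{lem:decomp} gives $cI\preceq S\preceq CI$, so $cI\preceq W\preceq CI$ in both cases.

Whatever variances were selected, $0\le\pen\le P_B:=B^2/(2\sigma^2_{\min})$ on $K_B$. We claim that $\mathcal{L}(\hat\vartheta)\le\mathcal{L}(\vartheta^0)+\eta$ implies
\begin{equation}\label{eq:basic}
\tr\bigl(W(S-S^0)\bigr)\le\frac{2(P_B+\eta)}{N}.
\end{equation}
For RLS this is immediate from \eqref{eq:rls}. For JMAP, the eigenvalues of $S^{-1}S^0$ are positive, since $S\succ0$ and $S^0\succ0$. Applying $1-x\le-\log x$ to them and then using \eqref{eq:jmap}, we get
\[
\tr\bigl(I-S^{-1}S^0\bigr)\le\log\det S-\log\det S^0\le\frac{2(P_B+\eta)}{\nu_0+N},
\]
which gives \eqref{eq:basic} because $\nu_0>0$.

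Now $S-S^0=V(\hat\vartheta)+E(\hat\vartheta)-E(\vartheta^0)$, so Lemma~\ref{lem:decomp} and \eqref{eq:basic} yield
\[
c\,\eps^2\le\tr\bigl(WV(\hat\vartheta)\bigr)\le C\xi\eps+\frac{2(P_B+\eta)}{N}.
\]
Since $C\xi\eps\le c\,\eps^2/2+C^2\xi^2/(2c)$, this proves \eqref{eq:pathwise}.

Finally, let $x:=\log(2/\delta)$, so that $1\le x\le2\log(1/\delta)$. If $x>T$, then \eqref{eq:rate} holds surely, again because $\eps\le C$. If $x\le T$, then \eqref{eq:pathwise}, Lemma~\ref{lem:tail} and $N\ge T/2$ give $\eps^2\le C(x/T+\rho^{2m}+\eta/T)$ with probability at least $1-\delta$. This is \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{cor:op}}

Summing the third bound of Lemma~\ref{lem:decay} over $j$ gives $\sum_j\|\Pi_j(\hat\vartheta)-\Pi_j^0\|_{\op}\le C\eps(\hat\vartheta)$. In (i), the right side of \eqref{eq:rate} tends to zero in probability for each fixed $\delta$, and $\delta$ is arbitrary. In (ii), $\rho^{2m}\le1/T\le2\log(1/\delta)/T$, and it remains to take square roots in \eqref{eq:rate}. \qed

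\subsection{Extension to seasonal models}

\begin{proof}[Proof of Corollary~\ref{cor:seasonal}]
The argument above uses three properties of the parametrization. The lag polynomials have bounded degree and constant term $I$, their coefficients are continuous in $\vartheta$, and \eqref{eq:zerofree} holds. Products of PAR factors have the first two properties. For the third, $|\zeta|\le\tilde\rho^{\,-1/s}$ implies both $|\zeta|\le1/\tilde\rho$ and $|\zeta^s|\le1/\tilde\rho$. Neither moving-average factor is then singular, so neither is their product. The proof therefore applies with $p$ and $q$ replaced by the orders of the two products.
\end{proof}

\end{document}
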